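# The cost of decision making in mirror symmetric lattice models, and the absence of √N corrections for finite spins in the plane

Claude

*Autonomous unpublished manuscript*

*PACS 05.50.+q*

**Abstract**

We study $\ln Z$ on even tori of $N=L^d$ sites, for bounded interactions on elementary cubes that are invariant under the coordinate reflections. At every size, the finite size correction is at least the Shannon information that a block of side $L/2$ carries about the phase. Hence it is at least $\ln Q-o(1)$ when $Q$ periodic phases coexist and the torus fits their period. Up to a constant, it is at least $\frac12(n-1)(d-2)\ln L$ in the ordered $O(n)$ model for $d\ge3$, and $\frac14(d-4)\ln L$ in the critical Ising model for $d\ge5$. In two dimensions, with finitely many spin values, the correction is $o(\sqrt N)$. No symmetry between the axes is assumed.

&nbsp;

Zamolodchikov's C-theorem [1] says that a unitary two-dimensional theory loses degrees of freedom along the renormalization group flow. Kutasov [2] proposed that, in the presence of gravity, the torus partition function counts them. Saakian [3] carried this idea over to finite size corrections in statistical mechanics. He interpreted the constant $\ln Q$ seen in ordered $Q$-state models as a "cost of decision making", and asked for its value at a general transition.

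For Derrida's model with a ferromagnetic level he found three anomalies. There is a constant $-\ln 2$ between the paramagnet and the spin glass. There is a term of order $\sqrt N$ on the ferromagnetic boundary. Finally, the correction to $\ln Z$ is not largest at the multicritical point, and here he suspected the lack of unitarity or of homogeneity.

This suggests a question. What remains of the anomalies when unitarity and homogeneity are restored? Can the correction be negative, can a decision among $Q$ phases cost less than $\ln Q$, and can a planar model have a $\sqrt N$ term? For the models defined below the answer is no in each case, with finitely many spin values assumed in the last.

The standard general estimate of the correction is $O(L^{d-1})$; see [4] for particle systems. The value $\ln Q$ is proved in the range of Pirogov–Sinai theory [5]. The absence of a surface term in the plane underlies the measurement of central charges from transfer matrices [6]. Logarithmic terms are predicted by expansions around the zero mode [7,8]. Our lower bound starts from the chessboard estimate [9]. Its simplest case, positivity of the correction, is the mechanism of the bounds in [10]. Biskup and Kotecký [11] used chessboard estimates to constrain all ergodic Gibbs states, without counting them. The information that a block holds about a broken $U(1)$ phase was recently studied, for another purpose, in [12].

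Let the spins $\sigma_x$, $x\in\mathbb Z^d$, take values in a compact metric space $\Sigma$ with a finite a priori measure. The Boltzmann weight is $\exp\sum_cK(\sigma_c)$, where $c$ runs over elementary cubes and $K$ is a continuous real function of the $2^d$ corner spins. We call the model *mirror symmetric* if $K$ is invariant under the $d$ coordinate reflections of the cube. Such a model is reflection positive in planes of sites, which is the lattice form of unitarity. The couplings may have either sign and may differ between the axes. Diagonal and plaquette couplings are allowed.

For the torus of even side $L$, put
$$\Delta_L=\ln Z_L-Nf,\qquad f=\lim N^{-1}\ln Z_L. \tag{1}$$
For a periodic probability measure $\nu$, let $s(\nu)$ be its entropy per site and $e(\nu)$ the mean of $K$ per site. By the variational principle [13],
$$\delta f(\nu)=f-s(\nu)-e(\nu)\ge0,$$
with equality for Gibbs states.

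**Theorem 1.** *Consider a mirror symmetric model. Let $L=2\ell$, and let $B_t=\ell t+\{0,\dots,\ell\}^d$ for $t\in\{0,1\}^d$. Take finitely many $L\mathbb Z^d$-invariant measures $\nu_\alpha$. Draw $\alpha$ with probabilities $\pi_\alpha>0$, and then draw $\sigma$ from $\nu_\alpha$. With $I$ denoting mutual information,*
$$\Delta_L\ \ge\ 2^{-d}\sum_t I(\alpha;\sigma_{B_t})-N\sum_\alpha\pi_\alpha\,\delta f(\nu_\alpha). \tag{2}$$
*In particular $\Delta_L\ge0$.*

**Proof.** For even $k$, tile the torus of side $k\ell$ by $k^d$ blocks, neighbours sharing a face. Let $\sigma^t$ be the configuration in block $t$, carried to $B_0$ by reflections in the faces. The Boltzmann weight is then $\prod_tW(\sigma^t)$ for a single function $W$. For bounded $F\ge0$ put
$$\|F\|=\Big(\int\prod_{t\in\{0,1\}^d}F(\sigma^t)\Big)^{1/2^d},$$
where the integral is over the torus of side $L$. On the torus of side $k\ell$ we have
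$$\int\prod_tF_t(\sigma^t)\le\prod_t\|F_t\|. \tag{3}$$
To see this, cut the torus into $k$ slabs normal to the first axis and integrate over their interiors. What remains is the trace of a product of $k$ kernels, which is at most the product of their Hilbert–Schmidt norms. The square of such a norm is the integral over a slab glued to its mirror image along both faces. Repeating this along the other axes gives (3).

For $t\in\{0,1\}^d$, choose functions $g_{\alpha,t}$ on $\Sigma^{B_0}$, bounded below by a positive constant, with $\sum_\alpha g_{\alpha,t}=1$. Put $Z_{\alpha,t}=\|Wg_{\alpha,t}^{1/2^d}\|^{2^d}$. The inequality of arithmetic and geometric means gives
$$\sum_\alpha Z_{\alpha,t}\le Z_L. \tag{4}$$

Apply (3) with $F_t=Wg_{\alpha,\,t\bmod 2}^{1/2^d}$. Bound the left side from below by Gibbs' inequality, with the restriction of $\nu_\alpha$ to a box as trial measure. Only a fraction $O(1/k)$ of the blocks is affected by closing the box into a torus. Dividing the logarithms by $(k/2)^d$ and letting $k\to\infty$, we get
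$$N\big(f-\delta f(\nu_\alpha)\big)+2^{-d}\sum_t\nu_\alpha\big(\ln g_{\alpha,t}(\sigma^t)\big)\le2^{-d}\sum_t\ln Z_{\alpha,t}. \tag{5}$$

Subtract $\ln\pi_\alpha$ from both sides and average over $\alpha$. By (4) and Jensen's inequality, the right side becomes at most $\ln Z_L$. Now take
$$g_{\alpha,t}=(1-\eta)\,\mathbb P(\alpha\mid\sigma^t)+\eta\,\pi_\alpha.$$
The mean of $\ln(g_{\alpha,t}/\pi_\alpha)$ is at least $I(\alpha;\sigma_{B_t})+\ln(1-\eta)$. Letting $\eta\to0$ proves (2). ∎

Consider first a choice among finitely many phases.

**Corollary 1.** *Suppose that a mirror symmetric model has $Q$ distinct Gibbs states that are invariant and ergodic under $p\mathbb Z^d$. Then $\liminf\Delta_L\ge\ln Q$ as $L\to\infty$ through even numbers divisible by $p$.*

**Proof.** Give the states equal probabilities. By the ergodic theorem, each block identifies $\alpha$ with an error probability tending to zero. By Fano's inequality, each information in (2) tends to $\ln Q$. ∎

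No correlation decay is needed, and the phases need not be related by a symmetry. By [5] the bound is attained.

Next consider a continuum of choices. Let $d\ge3$ and $\Sigma\subset\mathbb R^n$, with any a priori measure. Take the nearest neighbour weight $\exp(\beta\sum\sigma_x\cdot\sigma_y)$, $\beta>0$. Let $P(b)$ be the pressure in an external field $b$. Call $m$ *regular* if $m=\nabla P(b)$ at a point of differentiability. For such $m$, the effective potential is $U(m)=b\cdot m-P(b)+P(0)$.

**Corollary 2.** *In this setting put $r=(\beta L^{d-2})^{-1/2}$. Every finite set $\mathcal M$ of regular values with mutual distances at least $r$ satisfies*
$$\Delta_L\ge\ln\sum_{m\in\mathcal M}e^{-NU(m)}-C_{n,d}. \tag{6}$$
*For the $O(n)$ model with $n\ge2$ and spontaneous magnetization $m_*>0$,*
$$\Delta_L\ge\tfrac{n-1}{2}\ln\big(\beta m_*^2L^{d-2}\big)-C_{n,d}. \tag{7}$$
*For the Ising model at its critical point in $d\ge5$,*
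$$\Delta_L\ge\tfrac{d-4}{4}\ln L-C_d. \tag{8}$$

**Proof.** For $m=\nabla P(b)$, let $\nu_m$ be a limit of torus measures in the field $b$. Then $\delta f(\nu_m)=U(m)$. Since $P$ is differentiable at $b$, the spatial average of the spins equals $m$ almost surely.

The infrared bound [14] holds for every a priori measure, and hence in a field. It bounds the spectral density of each spin component at $k\ne0$ by $[2\beta\sum_j(1-\cos k_j)]^{-1}$. The average $\bar\sigma$ over a block therefore satisfies
$$\nu_m|\bar\sigma-m|^2\le C_{n,d}\,r^2.$$

Separation gives $\sum_{m\in\mathcal M}e^{-|m-x|^2/r^2}\le C_n$ for all $x$. Using these weights as a trial conditional law, we find $H(m\mid\bar\sigma)\le C_{n,d}$ for any prior. Choosing $\pi_m\propto e^{-NU(m)}$ in (2) gives (6).

For (7), let $|b|\to0$ through radii of differentiability. The regular values fill a sphere of radius at least $m_*$, on which $U\to0$. This sphere contains at least $c_n(m_*/r)^{n-1}$ separated points.

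For (8), the critical magnetization is continuous for $b>0$, tends to zero with $b$, and is at least $cb^{1/3}$ for small $b$ [15]. Thus all small $m>0$ are regular, and $U(m)\le bm\le Cm^4$. Take for $\mathcal M$ the multiples of $r$ in $(0,N^{-1/4}]$. Their number is of order $L^{(d-4)/4}$. ∎

The coefficients of $\ln L$ in (7) and (8) are those given by the zero mode expansions [7,8]. Here the logarithm counts the vacua that a block can tell apart.

We now turn to the $\sqrt N$ term.

**Theorem 2.** *Let $d=2$, let $\Sigma$ be finite, and let $K$ be any real mirror symmetric plaquette interaction. Then, along even $L$,*
$$0\le\Delta_L=o(\sqrt N). \tag{9}$$
*Moreover, the largest eigenvalue of the transfer matrix on a ring of even length $n$ is $e^{nf+o(1)}$.*

A $\sqrt N$ term would mean that the transfer matrix, viewed as a quantum chain, keeps a positive entropy density at zero temperature, in violation of the third law (compare [16]). We shall fold the chain onto one of its halves. Folding costs no energy, and positive entropy would make the crease visible. A visible crease of zero cost is impossible when all weights are positive.

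From now on $n$ is the length of a ring, and $\kappa=\ln|\Sigma|$. Absorbing the a priori weights and a constant into $K$, we use counting measure and assume $f=0$. The usual comparison of boundary conditions gives $|\ln Z|\le C(n+m)$ for every $n\times m$ rectangle or torus.

A *strip* is a random family $u=(X_0,\dots,X_k)$ of consecutive infinite columns, with a law invariant under the vertical shift by two. Write $h$ for entropy per unit height, and $e(u)$ for the mean sum of $K$ per unit height. Define the deficit
$$D(u)=-e(u)-\tfrac12h(u\mid X_0)-\tfrac12h(u\mid X_k). \tag{10}$$
For a column $X$ of $u$ we use the standard formulas
$$h(u\mid X)=h(u)-h(X)=\inf_{m\text{ even}}\tfrac1mH(u_{[1,m]}\mid X)=\inf_{m\text{ even}}\tfrac1mH(u_{[1,m]}\mid X_{[1,m]}),$$
where the subscript $[1,m]$ restricts the heights. They show that $D$ is affine and lower semicontinuous. In particular, it integrates over ergodic decompositions. By the chain rule, $D$ is superadditive when a strip is cut along a column. Everything said about columns also applies to rows.

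**Lemma 1.** *Every strip has $D\ge0$. If $D(u)=0$ and $X$ is $X_0$ or $X_k$, then every interval $J$ of heights satisfies*
$$H(u_J\mid X)\le|J|\,h(u\mid X)+Ck. \tag{11}$$
*All strips of a $2\mathbb Z^2$-invariant Gibbs state have $D=0$.*

**Proof.** Place $2r$ strips side by side, alternately copies of $u$ and of its mirror image. Sample each one conditionally on the whole column it shares with its predecessor. Gibbs' inequality in the window of heights $[1,m]$ gives
$$r\big[H(u_{[1,m]}\mid X_0)+H(u_{[1,m]}\mid X_k)+2m\,e(u)\big]\le C(rk+m).$$
Letting $r\to\infty$, we see that the bracket is at most $Ck$. Each of its entropies is at least $m$ times the corresponding rate. This proves the first two assertions.

In a $2\mathbb Z^2$-invariant Gibbs state, a strip of even width has $h(u)+e(u)\ge0$. Hence $D(u)\le\kappa$, whatever the width. Superadditivity and periodicity force $D=0$. ∎

The next proof is a splicing argument, in the spirit of [17].

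**Lemma 2.** *If $(X_{-k},\dots,X_k)$ has $D=0$, then $u=(X_0,X_1,\dots,X_k)$ and $v=(X_0,X_{-1},\dots,X_{-k})$ have the same law.*

**Proof.** We may assume ergodicity. Both $u$ and $v$ have zero deficit. Suppose that their laws differ.

Fix $r$ and an even $m$. Divide the heights into cells of length $rm$, with a uniformly random even offset. In each cell independently, select one of its $r$ consecutive intervals of length $m$, uniformly at random. Let $J$ be the union of the selected intervals. Let $\xi$ record the offset and the selections, so that $h(\xi)=(\ln r)/(rm)$.

Given $\xi$, sample four strips in turn.

1. Sample $u$ from its own law.
2. Let $u'$ be a conditionally independent copy of $u$, given its last column and $u_{J^c}$.
3. Sample a fresh $v$, conditionally on its first column being the first column of $u'$.
4. Let $v'$ be a conditionally independent copy of $v$, given its last column and $v_J$.

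Each of the four has its original law and is independent of $\xi$. Form a strip $y$ of width $2k$ as follows. At heights in $J$ it is $u$ followed by the mirror image of $u'$. At the other heights it is $v$ followed by the mirror image of $v'$.

The first column of $y$ is the first column $X_0$ of $u$. Its last column is the first column of $v'$. These two columns have the same law, so
$$-D(y)=e(y)+h(y\mid X_0).$$

By the chain rule and the construction, $h(y\mid X_0,\xi)$ is at least
$$h(u_J\mid u_0,\xi)+h(u_J\mid u_k,u_{J^c},\xi)+h(v_{J^c}\mid v_0,\xi)+h(v_{J^c}\mid v_k,v_J,\xi),$$
where the subscripts $0$ and $k$ denote first and last columns. For either boundary column $X$ of $u$, (11) gives
$$h(u_J\mid X,u_{J^c},\xi)=h(u\mid X)-h(u_{J^c}\mid X,\xi)\ge\tfrac1r\,h(u\mid X)-\tfrac{C}{rm}.$$
Dropping the condition $u_{J^c}$ only increases the left side. The same estimates hold for $v$, with $J$ and $J^c$ exchanged and the factor $1-1/r$. Since $K$ is bounded,
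$$e(y)\ge\tfrac2r\,e(u)+2\big(1-\tfrac1r\big)e(v)-\tfrac{C}{rm}.$$
Adding these bounds and using $D(u)=D(v)=0$, we obtain $e(y)+h(y\mid X_0,\xi)\ge-C/(rm)$. Here $C$ does not depend on $r$ or $m$.

Finally,
$$h(y\mid X_0)=h(y\mid X_0,\xi)+h(\xi)-h(\xi\mid y).$$
The offset has zero entropy rate. Given the offset, the ergodic theorem identifies the selected interval of a cell from the left half of $y$, with error probability tending to zero as $m\to\infty$. Hence $rm\,h(\xi\mid y)\to0$, and
$$-rm\,D(y)\ge\ln r-C-o(1).$$
For large $r$, and then large $m$, this contradicts Lemma 1. ∎

Two reflections in adjacent columns make a shift by two. So in a strip with $D=0$, the mean of a local function is unchanged by a horizontal shift by two, provided the strip extends far enough on both sides of its support.

Now let $\mu$ be a $2\mathbb Z^2$-ergodic Gibbs state. By the two lemmas it is invariant under reflections in columns. It is also ergodic under the horizontal shift by two alone. Indeed, its ergodic components for that shift have zero deficit for rows. They are therefore $2\mathbb Z^2$-invariant, and so equal to $\mu$.

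Let $T$ be the transfer matrix between rows $R,R'$ on a ring of even length $n$. It is symmetric, its entries are positive, and $|\ln\|T\||\le C$. For a real matrix $O$ acting on finitely many sites, define $g_O$ by
$$(OT)(R,R')=T(R,R')\,g_O(R,R'). \tag{12}$$
We write this as $OT=T\circ g_O$. The function $g_O$ is bounded, local and independent of large $n$. If the supports of $O$ and $O'$ are at distance at least two, then $g_{OO'}=g_Og_{O'}$.

For symmetric $O$ put
$$\omega_\mu(O)=\mu\big(g_O(R_0,R_1)\big),$$
where $R_0,R_1$ are rows $0$ and $1$. This functional is invariant under even shifts and under reflections in sites. Below, a *state* is given by real symmetric density matrices, and $S$ denotes von Neumann entropy.

**Lemma 3.** *For every $2\mathbb Z^2$-ergodic Gibbs state $\mu$, the functional $\omega=\omega_\mu$ is a state with zero entropy density.*

**Proof.** *(i) Ring states that resemble $\omega$.* Let $\bar O$ be the average of the even translates of $O$ around the ring. Call a sequence of states $\rho$, on even rings with $n\to\infty$, *$\mu$-like* if $\operatorname{tr}\rho\bar O\to\omega(O)$ for every symmetric local $O$.

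Enumerate a basis $O_i$ of the symmetric local matrices, and put
$$A=\sum_ic_i\big(\bar O_i-\omega(O_i)\big)^2,\qquad a=\sum_ic_i\big(\bar g_{O_i}-\omega(O_i)\big)^2.$$
The sums run over the $O_i$ whose supports fit in half the ring. The constants $c_i>0$ decrease fast enough for uniform convergence.

Let $O_{(k)}$ be the average of $k$ consecutive even translates of $O$. By horizontal ergodicity and the product rule for $g$,
$$\omega\big((O_{(k)}-\omega(O))^2\big)\to0\qquad(k\to\infty).$$
Together with the operator convexity of the square, this has two consequences. A sequence is $\mu$-like if and only if $\operatorname{tr}\rho A\to0$. Also, in a $\mu$-like sequence the averages over any arc occupying a positive fraction of the ring converge to $\omega$.

For every continuous $F$ and every fixed local $G$, placed anywhere on the ring,
$$\big\|GF(A)T-T\circ(g_GF(a))\big\|\to0. \tag{13}$$
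To check this, first take a polynomial $F$ and finitely many $O_i$, and expand the averages. All but a fraction $O(1/n)$ of the terms have separated supports, and the product rule applies to those. The total error is entrywise at most $(C/n)T$, and so has norm $O(1/n)$. The general case follows by uniform approximation.

Define
$$\Lambda=\sup\limsup\operatorname{tr}\rho T^2,$$
where the supremum is over $\mu$-like sequences. Put $F_\delta(x)=\max(0,1-x/\delta)$. If $\psi$ is a top eigenvector of $F_\delta(A)T^2F_\delta(A)$, then $F_\delta(A)\psi$ lies in the spectral subspace $A\le\delta$. A diagonal argument gives
$$\limsup_{\delta\to0}\ \limsup_{n\to\infty}\|F_\delta(A)T\|^2\le\Lambda. \tag{14}$$

We must show that $\mu$-like sequences exist and that $\Lambda>0$. For a matrix $V$ with nonnegative entries, and any law $q$ of $(R,R')$,
$$\Phi_V(q):=\tfrac12H(R\mid R')+\tfrac12H(R'\mid R)+\mathbb E_q\ln V\le\ln\|V\|. \tag{15}$$
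This is Gibbs' inequality, applied with the square roots of the two marginals as test vectors. Equality holds for $q\propto\psi(R)V(R,R')\psi'(R')$, where $\psi,\psi'$ are nonnegative top singular vectors.

Take for $q$ the law under $\mu$ of rows $0$ and $1$ on $n$ consecutive sites, closed into a ring. Zero deficit gives $\Phi_T(q)\ge-C$. The event $a\le\delta/2$ has probability $p\to1$. If $q'$ is the law conditioned on this event, then
$$\Phi_T(q)\le p\,\Phi_T(q')+(1-p)\ln\|T\|+\ln2.$$
Hence $\|T\circ F_\delta(a)\|\ge c>0$ for large $n$, with $c$ independent of $\delta$. By (13) and the argument for (14), $\mu$-like sequences exist and $\Lambda>0$. In particular, $\omega$ is a state.

Call a $\mu$-like sequence *maximizing* if $\operatorname{tr}\rho T^2\to\Lambda$. Such sequences exist, again by a diagonal argument.

*(ii) Folding.* Cut a ring at two even sites into two arcs. Each arc, glued to its mirror image at both ends, forms a new ring. Given a state $\rho$, we construct mirror symmetric states $\rho',\rho''$ on the new rings. They agree with $\rho$ in the interiors of the respective arcs, and satisfy
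$$(\operatorname{tr}\rho T^2)^2\le\operatorname{tr}\rho'T^2\;\operatorname{tr}\rho''T^2. \tag{16}$$
The method is that of Kennedy, Lieb and Shastry [18].

Purify $\rho$ with an auxiliary system, counted as part of the second arc. Write the resulting vector as a family of matrices $\psi_b$. Here $b$ is the pair of spins at the cuts, and the rows and columns correspond to the two interiors.

Each history $c$ of the cut spins over three rows, from $b$ to $b'$, contributes a product $M_c\otimes M'_c$ to $T^2$. Thus
$$\operatorname{tr}\rho T^2=\sum_c\operatorname{tr}\big(\psi_b^{\mathsf T}M_c\psi_{b'}M_c'^{\mathsf T}\big).$$
Put $\phi_b=(\psi_b\psi_b^{\mathsf T})^{1/2}$ and $\chi_b=(\psi_b^{\mathsf T}\psi_b)^{1/2}$. Insert the singular value decompositions of the $\psi_b$ and apply Cauchy–Schwarz. The square of the sum is then at most
$$\sum_c\operatorname{tr}\big(\phi_bM_c\phi_{b'}M_c^{\mathsf T}\big)\ \sum_c\operatorname{tr}\big(\chi_bM'_c\chi_{b'}M_c'^{\mathsf T}\big).$$
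By mirror symmetry of $K$, this is (16). The state $\rho'$ is the vector $\phi=(\phi_b)$. The state $\rho''$ comes from $\chi$ by tracing out the auxiliary systems.

Take a maximizing sequence and average it over even rotations, so that its marginals converge to $\omega$. Let the first arc be $[0,w]$, with $w$ fixed and even. The states $\rho''$ are $\mu$-like, so (16) gives
$$\langle\phi^w,T^2\phi^w\rangle\ge\Lambda.$$
Here $\phi^w$ is a vector on the ring of length $2w$. As a matrix, it is the square root of the density matrix of $\omega$ on $[0,w]$, after the elements off-diagonal in the two end spins have been erased.

As $w\to\infty$, the sequence $\phi^w$ is $\mu$-like, and hence maximizing. Let $\tilde\omega$ be any local limit of it around site $0$. This state is mirror symmetric and agrees with $\omega$ on the positive sites.

*(iii) The crease is invisible: $\tilde\omega=\omega$.* It suffices to prove that $\tilde\omega$ is invariant under the shift by two. Otherwise $\gamma=\tilde\omega(G)>0$ for some $G$ that is the difference between a symmetric local matrix and its translate by two.

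We first multiply the crease. Suppose that a maximizing sequence has $M$ marked even sites, with diverging mutual distances, around each of which the state tends to $\tilde\omega$. Cut out the middle third of a longest gap between marks. Both folded sequences are $\mu$-like, so by (16) both are maximizing. One of them has $2M$ marks. Thus $M$ can be made as large as we wish.

Fix such a sequence $\rho$. Let $G_M$ be the average of the translates of $G$ to the marks, and write $g=g_{G_M}$ and $F=F_\delta(A)$. Fix $\eta>0$ with $\eta|g_G|\le\frac12$. In what follows, $o(1)$ refers to $n\to\infty$ followed by $\delta\to0$.

Since $\operatorname{tr}\rho A\to0$, we have $\operatorname{tr}\rho FT^2F=\Lambda+o(1)$. Together with (14), this gives $FT^2F\rho^{1/2}=\Lambda\rho^{1/2}+o(1)$ in Hilbert–Schmidt norm. Therefore
$$\|(1+\eta G_M)FT\|^2\ge\operatorname{tr}\rho\,(1+\eta G_M)FT^2F(1+\eta G_M)\ge\Lambda(1+2\eta\gamma)-o(1). \tag{17}$$

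Put $V_0=T\circ F_\delta(a)$ and $V=V_0\circ(1+\eta g)$. Both have nonnegative entries. Let $q$ attain equality in (15) for $V$. Then
$$\ln\|V\|=\Phi_{V_0}(q)+\mathbb E_q\ln(1+\eta g)\le\ln\|V_0\|+\eta\,\mathbb E_qg.$$
By (13), (14) and (17), we can choose $\delta$ and $n$ so that
$$\mathbb E_qg\ge\gamma'>0,\qquad\Phi_T(q)\ge-C, \tag{18}$$
with $\gamma'$ and $C$ independent of $M$.

Build a Markov chain of rows in which $(R_{2j},R_{2j+1})$ and $(R_{2j+2},R_{2j+1})$ all have law $q$. Its entropy plus its mean sum of $K$, per row, equals $\Phi_T(q)$. Cut this cylinder into vertical strips $u_j$, among which are strips of a fixed large width centred at the marks. The chain rule, applied around the ring in both directions, gives
$$\sum_jD(u_j)\le\kappa-\Phi_T(q)\le C.$$
All deficits are nonnegative. So the average of the laws of the $M$ marked strips has $D\le C/M$, while $\mathbb Eg_G\ge\gamma'$.

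A limit as $M\to\infty$ has $D=0$ and $\mathbb Eg_G>0$. But $g_G$ is the difference between a local function and its translate by two. This contradicts Lemma 2.

*(iv) Entropy.* Let $\bar s$ be the entropy density of $\omega$. Fix an even $k$, and put $J_-=[-k,-1]$ and $J_+=[1,w-1]$.

By strong subadditivity, the conditional entropy in $\omega$ of an interval of even length $k$, given an adjacent interval, is at least $k\bar s\ge0$. Adding or removing one site changes an entropy by at most $\kappa$. Hence
$$S_\omega(J_-\mid J_+)\ge-2\kappa. \tag{19}$$
The state $\phi^w$ is pure. In its ring, the complement of $J_-\cup J_+$ consists of the two cut sites and the mirror image of $[k+1,w-1]$. Hence
$$S_{\phi^w}(J_-\mid J_+)\le2\kappa+S_\omega([k+1,w-1])-S_\omega([1,w-1])\le2\kappa-k\bar s. \tag{20}$$

To compare the two states, consider the positive semidefinite form
$$\Gamma_w(X,Y)=\operatorname{tr}\big(\phi^wX^{\mathsf T}\phi^wY\big)$$
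on real matrices acting on $J_+$. It is the expectation in $\phi^w$ of $X^\theta Y$, where $X^\theta$ is the mirror image of $X$. It satisfies $\Gamma_w(Y,Y)\le\|Y\|^2$.

We use the following form of Lieb's concavity theorem [19]. For a completely positive trace preserving map $\mathcal N$ with adjoint $\mathcal N^*$,
$$\operatorname{tr}\big(\rho^{1/2}\mathcal N^*(X)^*\rho^{1/2}\mathcal N^*(X)\big)\le\operatorname{tr}\big(\mathcal N(\rho)^{1/2}X^*\mathcal N(\rho)^{1/2}X\big).$$
Apply it to the map that traces out the sites beyond $w$ and erases the off-diagonal elements at $w$. It shows that $\Gamma_w(X,X)$ is nonincreasing in $w$. By (iii), the limiting form is $\Gamma_\infty(X,Y)=\omega(X^\theta Y)$.

The form $\Gamma_w-\Gamma_\infty$ is positive semidefinite. So, for $X$ acting on $[1,k]$ and any $Y$ acting on $J_+$,
$$|\Gamma_w(X,Y)-\omega(X^\theta Y)|^2\le\|Y\|^2\big(\Gamma_w(X,X)-\Gamma_\infty(X,X)\big).$$
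The bracket on the right tends to zero. Taking matrix units for $X$, we conclude that the trace distance between $\phi^w$ and $\omega$ on $J_-\cup J_+$ tends to zero.

By the Alicki–Fannes inequality [20], conditional entropy is uniformly continuous in trace distance, with a modulus depending only on the dimension of the first system. Thus (19) and (20) give $k\bar s\le4\kappa$ for every even $k$. Therefore $\bar s=0$. ∎

**Proof of Theorem 2.** Let $Z_{n,m}=\operatorname{tr}T^m$, with $n,m$ even, and put
$$\epsilon(m)=\lim_{n\to\infty}n^{-1}\ln Z_{n,m}.$$
This is the logarithm of the largest eigenvalue of the column transfer matrix on a ring of length $m$. It is nonnegative, because $Z_{n,m}\ge\|T\|^m\ge e^{-Cm}$.

Suppose that $\epsilon(m)\ge s_0>0$ along a sequence $m\to\infty$. The state $T^m/Z_{n,m}$ has entropy at least $\ln Z_{n,m}-m\ln\|T\|$. Let $n\to\infty$ through factorials, and then let $m\to\infty$, passing to subsequences. By subadditivity, the limiting state $\omega_*$ has entropy density at least $s_0$.

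The corresponding torus measures tend to a translation invariant Gibbs state $\mu_*$. By (12), $\omega_*(O)=\mu_*(g_O)$. Decomposing $\mu_*$ into $2\mathbb Z^2$-ergodic Gibbs states expresses $\omega_*$ as a mixture of states $\omega_\mu$. Entropy density is affine and upper semicontinuous, so it integrates over mixtures [21]. By Lemma 3 it vanishes for $\omega_*$, a contradiction.

Hence $\epsilon(m)\to0$. Exchanging rows and columns gives $\ln\|T\|\to0$ as $n\to\infty$. Finally, for fixed even $m\le L$ and $T$ on the ring of length $L$,
$$\ln Z_{L,L}\le(L-m)\ln\|T\|+\ln Z_{L,m}\le(L-m)\ln\|T\|+L\,\epsilon(m)+m\kappa.$$
Divide by $L$, let $L\to\infty$, and then let $m\to\infty$. The lower bound in (9) is Theorem 1. ∎

Three examples show the role of the hypotheses.

- Theorem 2 fails for hard constraints. If the product of the Ising spins around every plaquette must equal one, then $\Delta_L=(2\sqrt N-1)\ln2$.
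- The $\sqrt N$ term can return in higher dimensions. In $d=4$, a stack of independent ordered Ising planes has $\Delta_L\ge(\ln2-o(1))\sqrt N$.
- Theorem 1 fails without mirror symmetry. Take independent three-state chains in the plane whose transfer matrix has eigenvalues $1$ and $re^{\pm2\pi i/3}$, with $0<r<1$. Then $\Delta_L=L\ln(1-r^L)<0$ whenever $3$ does not divide $L$.

We have not proved upper bounds matching (7) and (8), and the proof of (9) gives no rate.

Thus the negative constant and the $\sqrt N$ term of Derrida's model are both excluded for planar mirror symmetric models with finite spins at positive temperature. The third anomaly survives. For the critical square lattice Ising model, Ferdinand and Fisher [22] give
$$\Delta_L\to\ln\big(2^{1/4}+2^{-1/2}\big)=0.6399\ldots$$
By Corollary 1, the limit inferior is at least $\ln2$ at every lower temperature. On a rigid square torus, therefore, unitarity and homogeneity do not put the maximum of the correction at the critical point.
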